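# How Quickly Can the Labelings with a Given AUC Be Counted Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

Once a datamining contest reports the Area Under the ROC Curve (AUC) of a submission, only some labelings of the test set remain possible. With $n_0$ negative examples, $n_1$ positive examples and $d$ misclassified pairs, their number $v(n_0,n_1,d)$ is a coefficient of a Gaussian polynomial. The same numbers give the exact null distribution of the Wilcoxon–Mann–Whitney test. The standard algorithms obtain one of them by tabulating its predecessors, and for a balanced test set of size $n$ the table has $\Theta(n^3)$ bits. We ask whether the table is necessary and show that it is not. We give a deterministic algorithm that computes $v(n_0,n_1,d)$, or the exact $p$-value, in $\tilde O(d)$ bit operations. For balanced classes this lowers the cost from $\tilde O(n^3)$ to $\tilde O(n^2)$. Finally, we show that after $O(n^{2+\varepsilon})$ preprocessing, any entry can be produced in $O(n^{1+\varepsilon})$ bit operations, which is almost the time needed to write it down.

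## 1 Introduction and Related Work

A contest that scores each submission gives away information about its test labels. Whitehill (2017) quantified this for the AUC by counting the labelings that agree with one reported score. For given class sizes $n_0$ and $n_1$, the score fixes the number $d$ of misclassified pairs. The task is then to find the number $v(n_0,n_1,d)$ of labelings with exactly $d$ such pairs, which he did by dynamic programming.

**The table**: With two examples in each class, the six labelings misclassify $0,1,2,2,3,4$ pairs, so the table of counts is $(1,1,2,1,1)$. With $50{,}000$ examples in each class, each count has at most $10^5$ bits, but the table has $2.5$ billion entries. A contestant or a statistician usually needs one entry, or one partial sum. Can it be found exactly in much less time than it takes to write the table? Can the table be stored in a much smaller form from which any entry is quickly recovered? We answer both questions affirmatively.

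**Related work**: The first three rows below give the cost of the known methods for $n_0=n_1=n/2$ and a fixed AUC in $(0,1)$. We count bit operations, because the integers involved have $\Theta(n)$ bits.

| Method | Bit operations |
|---|---|
| Recursion (Mann and Whitney, 1947; Whitehill, 2017) | $\tilde O(n^5)$ |
| Multiplying out the generating function (Harding, 1984; Kronenburg, 2022) | $\tilde O(n^4)$ |
| Fast power series arithmetic | $\tilde O(n^3)$ |
| Theorem 1 | $\tilde O(n^2)$ |
| Theorem 2, per entry after $O(n^{2+\varepsilon})$ preprocessing | $O(n^{1+\varepsilon})$ |

The third row is the best earlier bound we know. One exponentiates the logarithm of the generating function modulo a prime in time $\tilde O(d)$, as Jin and Wu (2019) do for subset sums, and repeats for enough primes. In general this costs $\tilde O(d\min\{n_0,n_1,\sqrt d\})$. Floating-point Fourier methods (Nagarajan and Keich, 2009) give only the leading digits. Bostan and Yurkevich (2020) evaluate the generating function quickly at a point, which is a different task from extracting a coefficient.

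Faster methods exist at two extremes. If one class has bounded size, there are quasi-polynomial formulas going back to Cayley and Sylvester (see Rubinstein, 2021). If $d\le\min\{n_0,n_1\}$, then $v$ is the unrestricted partition number, which Johansson (2012) computes in time $d^{1/2+o(1)}$ from the Hardy–Ramanujan–Rademacher series. His work is the closest to ours, and we borrow its principle of giving each part of the circle method only the precision it needs. That series rests on a modular transformation law, which our generating function lacks. Almkvist and Andrews (1991) gave formulas of Hardy–Ramanujan type for restricted partitions, but we know of no improved complexity bound derived from them.

**Contributions**: (1) We compute $v(n_0,n_1,d)$ and its partial sums exactly in $\tilde O(d)$ bit operations, for all class sizes. (2) We give nearly optimal random access to the table without building it. (3) We prove both results for a class of products that also covers the signed-rank test and partitions into at most a given number of parts. The main tool is Proposition 4, which obtains long exact moments of a sequence from Fourier transforms of low precision.

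## 2 Notation and Assumptions

The test set has $n=n_0+n_1$ examples. We assume that the guesses are distinct and that the AUC $c=1-d/(n_0n_1)$ is known exactly. We write $e(\tau)=\exp(2\pi\mathrm i\tau)$, and $\|\tau\|$ for the distance from a complex number $\tau$ to $\mathbb Z$.

Costs are bit operations on a random-access machine. In statements about labelings, $\tilde O$ hides powers of $\log n$. In the proofs we fix a power of four $N=Q^2$, larger than a suitable constant, and put $\lambda=\log_2N$. There $\tilde O$ hides powers of $\lambda$.

We use three standard facts, in which $1\le P\le N$ is a precision parameter.

**(F1) Exact algebra** (von zur Gathen and Gerhard, 2013, Chapters 8–10). Integer arithmetic and Chinese remaindering take quasi-linear time. Over $\mathbb Z/m\mathbb Z$, in degree $D$, each of the following takes a number of ring operations quasi-linear in $D$: multiplying polynomials, inverting a series with constant term 1, multiplying $D$ linear factors, adding $D$ fractions with linear denominators, and evaluating at $D$ points. Integer results are obtained by taking $m$ to be a large enough power of two.

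**(F2) Lagrange polynomials.** For $D=\tilde O(P)$, let $\Pi(t)=\prod_{0\le \ell<D}(t-\ell)$ and
$$\Lambda_\ell(t)=\frac{\Pi(t)}{(t-\ell)\,\Pi'(\ell)},\qquad \Pi'(\ell)=\pm\,\ell!\,(D-1-\ell)!.$$
Then $|\Lambda_\ell(t)|\le 2^{O(D)}$ for complex $|t|\le 9D$. Given rational inputs whose numerators and common denominator have $\tilde O(P)$ bits, two tasks can be done exactly at cost $\tilde O(P^2)$:

- computing $\sum_\ell u_\ell\Lambda_\ell$ from the values $u_\ell$;
- computing all $\mathcal M(\Lambda_\ell)$ from the moments $\mathcal M(t^k)$, $0\le k<D$, of a linear functional $\mathcal M$.

The first is a sum of fractions, with common scalar denominator $(D-1)!$. For the second (Kaltofen and Lakshman, 1988), one convolution gives the polynomial $R(x)=\mathcal M\big((\Pi(t)-\Pi(x))/(t-x)\big)$, and $\mathcal M(\Lambda_\ell)=R(\ell)/\Pi'(\ell)$.

**(F3) Numerical operations.** With $\tilde O(P)$-bit numbers, $\pi$ and the exponential function cost $\tilde O(P)$ (Brent, 1976). For a rational $\beta$ of $O(\lambda)$ bits and $M\le N^{O(1)}$, the sums $\sum_{j<M}u_je(\beta j\ell)$ for all $0\le \ell<M$ cost $\tilde O(MP)$. Indeed, $2j\ell=j^2+\ell^2-(j-\ell)^2$ reduces them to one polynomial product (Bluestein, 1970). This *chirp transform* includes the discrete Fourier transform (DFT) of any length.

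Whenever we work at precision $P$, each inexact quantity has modulus at most $2^{\tilde O(P)}$. It is reached from exact data in a bounded number of stages, each a product, an exponential, or a sum of $N^{O(1)}$ terms. A stage amplifies absolute errors by at most $2^{\tilde O(P)}$. Fixed-point numbers of $\tilde O(P)$ bits therefore keep rounding errors below $2^{-P\lambda^5}$, and we track only the other errors.

## 3 The AUC Generating Function

By Theorem 1 of Whitehill (2017), $v(n_0,n_1,d)$ counts the partitions of $d$ into at most $n_1$ parts of size at most $n_0$. Hence (Andrews, 1976, Theorem 3.1)
$$\sum_d v(n_0,n_1,d)\,z^d=\prod_{j=1}^{n_1}\frac{1-z^{n_0+j}}{1-z^j}.\tag{1}$$
Dividing by $1-z$ gives the generating function of $V(n_0,n_1,d)=\sum_{d'\le d}v(n_0,n_1,d')$. The exact one-sided Mann–Whitney $p$-value is $V(n_0,n_1,d)/\binom n{n_1}$. We use only the following feature of these products.

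**Definition 1.** Fix a constant $G\ge3$, on which implied constants may depend. A series $F(z)=\sum_d f_dz^d$ is **admissible** if it is a product of at most $G$ factors $\big(\prod_{j\in J}(1-z^j)\big)^{\pm1}$. Each $J$ must be a finite arithmetic progression of positive integers with common difference at most $G$.

**Example 1.** The generating functions of $v$ and $V$ are admissible. So are $\prod_{j\le n}(1-z^{2j})/(1-z^j)$, which gives the signed-rank distribution, and $\prod_{j\le k}(1-z^j)^{-1}$, which counts partitions into at most $k$ parts.

The $f_d$ are integers. Indices $j>N$ do not affect $f_0,\dots,f_N$, so we discard them. For $|z|<1$,
$$-\log F(z)=\sum_{\nu\ge1}\frac{s_\nu}{\nu}z^\nu,\qquad s_\nu=\sum_J\pm\sum_{j\in J,\ j\mid\nu}j.\tag{2}$$
Unlike the $f_d$, the integers $s_\nu$ are short, since $|s_\nu|\le G\nu^2$. A sieve lists the first $\tilde O(N)$ of them at cost $\tilde O(N)$.

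## 4 Counting the Labelings in Quasi-Linear Time

**Intuition**: Extracting $f_d$ by Cauchy's formula takes about $N\approx d$ samples of $F$. The answer can have about $\sqrt N$ bits, so working at uniform precision costs $N^{3/2}$. However, $F$ is very large only near roots of unity of small order. We choose a contour, in the spirit of Rademacher's, on which only about $N/P$ samples need about $P$ bits. Together the samples then hold $\tilde O(N)$ bits.

The difficulty is to compute the samples about as fast as they can be written. Near $e(a/b)$, the series (2) is governed by power moments of the $s_\nu$ in residue classes modulo $b$. These moments are long integers. Modulo a small prime $\rho$, however, they depend only on the plain sums of the $s_\nu$ in classes modulo $b\rho$. Those sums are short, and a few low-precision Fourier transforms yield them for all $b$ and $\rho$ at once.

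We begin with the contour.

**Definition 2.** For $\theta\in[0,1]$, let
$$\phi(\theta)=\max_{1\le b\le Q}\ \frac1{b\max\{1/Q,\|b\theta\|\}}.$$
The **level** $P(\theta)$ is the largest power of two not exceeding $\phi(\theta)$. For a power of two $P$, a **$P$-arc** is an interval $|\theta-a/b|\le1/(b^2P)$ with integers $1\le b\le Q/P$ and $0\le a\le b$, not necessarily coprime.

Thus $1\le P(\theta)\le Q$ and $P(0)=P(1)=Q$. Also, $P(\theta)\ge P$ exactly when $\theta$ lies in a $P$-arc.

**Example 2.** If $Q=16$, then $P(0)=16$, $P(1/2)=8$ and $P(3/8)=2$.

**Definition 3.** Put $\theta_0=0$ and $\theta_{j+1}=\min\{1,\theta_j+P(\theta_j)/(16N)\}$, stopping at $1$. The **contour** is the polygonal path with vertices $\tau_j=\theta_j+\mathrm iP(\theta_j)/N$. The level of $\tau_j$ is $P(\theta_j)$.

The contour runs from $\tau_0$ to $\tau_0+1$ in the upper half-plane, so
$$f_d=\int F(e(\tau))\,e(-d\tau)\,d\tau.\tag{3}$$
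We bound the integrand by a spacing argument of the usual kind for exponential sums.

**Proposition 1.** *Let $\tau=\theta+\mathrm i\eta$ with $\eta\ge1/(8N)$, and let $Y\ge1$. If $m\|m\tau\|\ge1/Y$ for all integers $m\ge1$, then $|\log F(e(\tau))|=O(Y\lambda^2)$.*

*Proof.* It suffices to treat one progression $J$, with difference $g$. Put $z=e(\tau)$. Expanding the logarithms and summing over $j$ gives
$$\Big|\sum_{j\in J}\log(1-z^j)\Big|\le\sum_{m\ge1}\frac{2|z|^m}{m\,|1-z^{gm}|}.$$
In the upper half-plane, $1/|1-e(\xi)|=O(1+1/\|\xi\|)$. Also $\sum_m|z|^m/m=O(\lambda)$. After renaming $gm$ as $m$, it remains to bound
$$\sum_{m\ge1}\frac{|z|^{m/g}}{m\|m\tau\|}.\tag{4}$$

Consider a range $M\le m<2M$. Put $R=\min\{M,\lceil(2Y\eta)^{-1/2}\rceil\}$ and $\delta=1/(2RY)$. For $1\le u<R$ we have $u\eta\le1/(2uY)$, so
$$\|u\theta\|\ge\|u\tau\|-u\eta\ge 1/(2uY)\ge\delta.$$
Every $m$ in the range also satisfies $\|m\tau\|\ge\delta$. If $R=M$, this follows from the hypothesis. Otherwise $\|m\tau\|\ge R\eta\ge\delta$.

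Split the range into at most $2M/R$ runs of at most $R$ consecutive integers. Within a run, the points $m\theta$ are $\delta$-separated modulo 1, and $\|m\tau\|\ge\max\{\delta,\|m\theta\|\}$. The sum of $1/\|m\tau\|$ over a run is therefore $O(\delta^{-1}\log 2R)$. So the range contributes $O(Ye^{-2\pi M\eta/g}\log2M)$ to (4). Summing over $M=1,2,4,\dots$ gives $O(Y\lambda^2)$. ∎

**Proposition 2.**

*(a) The levels of adjacent vertices differ by a factor of at most 2.*

*(b) There are $\tilde O(N/P^2)$ vertices of level $P$. All vertices can be listed at cost $\tilde O(N)$, each with an arc of its level that contains its real part.*

*(c) If $\tau_j$ has level $P$ and $0\le d\le N$, then $|F(e(\tau))e(-d\tau)|\le2^{O(P\lambda^2)}$ on the disc $|\tau-\tau_j|\le\frac78P/N$.*

*Proof.* (a) Each function in the maximum defining $\phi$ is $Q^2$-Lipschitz. If $\tau_j$ has level $P$, it follows that $15P/16\le\phi(\theta_{j+1})<33P/16$.

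(b) Apart from the last vertex, the real parts of the vertices of level $P$ are at least $P/(16N)$ apart. Since $(bP)^2\le N$, a $P$-arc contains $O(N/(bP)^2)$ of them. Summing over $a$ and $b$ gives $O(\lambda N/P^2)$. To list the vertices, first mark all multiples of $1/(16N)$ in every arc. This takes $O(N/(b^2P))$ marks per arc, hence $\tilde O(N)$ in total. Every $\theta_j$ is such a multiple, so the marks give its level and an arc.

(c) We claim that $m\|m\tau_j\|\ge1/(4P)$ for all $m\ge1$. For $m>Q/(2P)$, this holds because $\|m\tau_j\|\ge mP/N$. For $m\le Q/(2P)$, it holds because $\theta_j$ lies in no $2P$-arc. On the disc,
$$\|m\tau\|\ge\|m\tau_j\|-\tfrac78mP/N\ge\tfrac18\|m\tau_j\|$$
and $P/(8N)\le\operatorname{Im}\tau\le2P/N$. Apply Proposition 1 with $Y=32P$, and use $|e(-d\tau)|\le e^{4\pi P}$. ∎

Next we replace (3) by a finite sum. Put $\Delta=1/(16N\lambda^3)$.

**Proposition 3.** *At cost $\tilde O(N)$ one can list nodes $\tau$, possibly with repetitions, and weights $\omega_\tau$ such that*
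$$\Big|f_d-\sum_\tau\omega_\tau F(e(\tau))\,e(-d\tau)\Big|\le\frac18\qquad(0\le d\le N).$$
*Each node has a tag $(P,b,a)$ naming a $P$-arc, and*
$$\tau\in\Delta\mathbb Z+\mathrm iP/N,\qquad|\tau-a/b|\le\frac3{b^2P},\qquad|\omega_\tau|\le2^{O(P\lambda^3)}.\tag{5}$$
*We call $P$ the level of the node. There are $\tilde O(N/P)$ nodes of level $P$.*

*Proof.* Take one segment of the contour. Let $\tau_*$ be an endpoint of greatest level $P$, and put $\eta=P/N$ and $L=P\lambda^3$. The segment has width at most $\eta/16$ and, by Proposition 2(a), height at most $\eta/2$. It therefore lies within $9\eta/16$ of $\tau_*$.

Its nodes are $\tau_*+\ell\Delta$ for $0\le\ell<L$, tagged with the arc listed for $\tau_*$. They lie within $\eta/16$ of $\tau_*$. Since $\eta\le1/(b^2P)$, the first two assertions in (5) follow.

Interpolate the integrand $\Phi$ of (3) at these nodes. By Hermite's formula, the error at a point $\tau$ of the segment is
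$$\frac1{2\pi\mathrm i}\oint_{|\xi-\tau_*|=7\eta/8}\frac{\Phi(\xi)}{\xi-\tau}\prod_{\ell<L}\frac{\tau-\tau_*-\ell\Delta}{\xi-\tau_*-\ell\Delta}\,d\xi.$$
By Proposition 2(c), its modulus is at most $3\,(10/13)^L\,2^{O(P\lambda^2)}\le1/(128N)$. There are at most $16N$ segments, each of length at most 1. Integrating the interpolants therefore gives total error at most $1/8$.

The resulting weights are $\Delta\int_{t_0}^{t_1}\Lambda_\ell(t)\,dt$, where $D=L$ in (F2) and $t_0,t_1$ are the endpoints in the coordinate $t=(\tau-\tau_*)/\Delta$. These endpoints are Gaussian integers of modulus at most $9L$, which gives the bound on the weights. The moments of the integral are $(t_1^{k+1}-t_0^{k+1})/(k+1)$, with common denominator $L!$. So (F2), applied to real and imaginary parts, gives the weights of the segment at cost $\tilde O(P^2)$. Each vertex serves as $\tau_*$ at most twice, and Proposition 2(b) gives the remaining claims. ∎

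It remains to evaluate $F$ at the nodes. We treat together the nodes of level $P$ with $B\le b<2B$, where $B\le Q/P$ is a power of two. There are $O(\lambda^2)$ pairs $(P,B)$. For each pair, put
$$H=(BP)^2,\qquad K=P\lambda^4,\qquad M=\frac N{B^2P}.$$
Note that $H$ divides $N$. The next proposition computes about $B^2P$ integers of about $P$ bits each, at a cost comparable to their total length.

**Proposition 4.** *Given integers $u_0,\dots,u_{H-1}$ of $O(\lambda)$ bits, all the moments*
$$\mu(b,r,k)=\sum_{\substack{0\le\nu<H\\ \nu\equiv r\ (\mathrm{mod}\ b)}}u_\nu\,\nu^k\qquad(0\le r<b<2B,\ \ 0\le k<K)$$
*can be computed exactly at total cost $\tilde O(H)$. Here $0^0=1$.*

*Proof.* Each moment has $O(K\lambda)$ bits, so it is determined by its residues modulo the first $O(K\lambda)$ primes. Each such prime $\rho$ is $\tilde O(P)$. Let $R=\tilde O(BP)$ bound all the products $b\rho$, so that $R^2=\tilde O(H)$.

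*Step 1.* We evaluate $U(x)=\sum_\nu u_\nu e(\nu x)$ to within $1/4$ at every fraction $a/m$ with $0\le a<m\le R$, using the Taylor form of the nonuniform Fourier transform (Anderson and Dahleh, 1996). Write $a/m=(j+\xi)/H$ with $j$ an integer and $0\le\xi<1$. Then
$$U(a/m)=\sum_{\ell\ge0}\frac{(2\pi\mathrm i\xi)^\ell}{\ell!}\sum_{\nu<H}u_\nu\,(\nu/H)^\ell\,e(\nu j/H).$$
Since $\sum|u_\nu|\le N^{O(1)}$, we need only $O(\lambda)$ values of $\ell$ and $\tilde O(1)$ bits of precision. For each $\ell$, one DFT of length $H$ gives the inner sum for all $j$. The cost is $\tilde O(H+R^2)=\tilde O(H)$.

*Step 2.* For each $m\le R$, an inverse DFT followed by rounding gives the exact integers
$$S(m,t)=\sum_{\nu\equiv t\ (\mathrm{mod}\ m)}u_\nu=\frac1m\sum_{a<m}U(a/m)\,e(-at/m)\qquad(0\le t<m).$$
The total cost is $\tilde O(R^2)$.

*Step 3.* The class of $\nu$ modulo $b\rho$ determines both $\nu\bmod b$ and $\nu^k\bmod\rho$. Hence
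$$\sum_{k<K}\mu(b,r,k)\,x^k\equiv\sum_{\substack{0\le t<b\rho\\ t\equiv r\ (\mathrm{mod}\ b)}}\frac{S(b\rho,t)}{1-tx}\pmod{\rho,\ x^K}.$$
The right side has $\rho$ terms, so (F1) expands it at cost $\tilde O(\rho+K)=\tilde O(P)$. There are $\tilde O(B^2P)$ triples $(b,r,\rho)$, for a total of $\tilde O(H)$.

*Step 4.* Chinese remaindering recovers each of the $\tilde O(B^2P)$ moments at cost $\tilde O(P)$. ∎

To use the moments, we need polynomial approximations to the terms of (2). The **grid** of an interval with endpoints $A$ and $A+H'$ consists of the points $x_\ell=A+\ell H'/K$ for $0\le\ell<K$.

**Proposition 5.** *Let $|\zeta|\le3/(B^2P)$ and $\operatorname{Im}\zeta=P/N$. Let $I=[A,A+H']$ with $1\le H'\le H$. Suppose that either*

*(i) $\psi(x)=e(x\zeta)/x$ and $A\ge H'$, or*

*(ii) $\psi(x)=e(-x\zeta)$ and $I\subseteq[0,N]$.*

*Then the polynomial of degree less than $K$ that interpolates $\psi$ on the grid of $I$ is within $2^{O(P)-K}$ of $\psi$ throughout $I$.*

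*Proof.* We have $|2\pi\zeta|H'\le6\pi P$. In case (i), $|e(x\zeta)|\le1$, and Leibniz's rule gives
$$\frac{|\psi^{(K)}(x)|}{K!}\le\sum_{k=0}^K\frac{|2\pi\zeta|^k}{k!}\,x^{k-K-1}\le\frac{e^{6\pi P}}{(H')^K}.$$
In case (ii), $|\psi^{(K)}(x)|/K!\le e^{2\pi P}|2\pi\zeta|^K/K!\le e^{8\pi P}/(H')^K$. On $I$,
$$\prod_{\ell<K}|x-x_\ell|\le K!\,(H'/K)^K\le2^{1-K}(H')^K.$$
Apply the Lagrange remainder formula to the real and imaginary parts of $\psi$. ∎

We now replace the terms of (2) by a smaller number of equivalent terms located on the grids. This device comes from multilevel summation (Brandt, 1991).

**Proposition 6.** *At total cost $\tilde O(N)$, one can compute $\log F(e(\tau))$ at all the nodes, with error at most $2^{-P\lambda^4/2}$ at the nodes of level $P$.*

*Proof.* It suffices to treat one pair $(P,B)$. Put $T=N\lambda^4$. At a node of level $P$, the terms of (2) with $\nu\ge T$ contribute at most $N^{O(1)}e^{-2\pi K}$.

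Split $[1,T)$ into the blocks $[2^j,2^{j+1})$ with $2^j<H$, followed by consecutive blocks of length $H$. There are $\tilde O(N/H)$ blocks, and each block $[A,A+H')$ has $H'\le\min\{A,H\}$. Their grids form a set $X$ of $\tilde O(KN/H)=\tilde O(M)$ points. The grids of the blocks of length $H$ join into one arithmetic progression, so $X$ is a union of $O(\lambda)$ progressions.

For the grid point $x_\ell$ of a block, and for $B\le b<2B$ and $0\le r<b$, define
$$\gamma_{b,r}(x_\ell)=\sum_{\substack{A\le\nu<A+H'\\ \nu\equiv r\ (\mathrm{mod}\ b)}}s_\nu\,\Lambda_\ell\Big(\frac{K(\nu-A)}{H'}\Big),$$
where $D=K$ in (F2). Apply Proposition 4 to $s_A,\dots,s_{A+H'-1}$, padded with zeros. The functional applied here to $\Lambda_\ell$ has moments $(K/H')^k\mu(b,(r-A)\bmod b,k)$. So (F2) gives its $K$ values at cost $\tilde O(P^2)$ for each of the $O(B^2)$ pairs $(b,r)$. One block costs $\tilde O(H)$, and all blocks together cost $\tilde O(N)$.

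Let $\tau$ have tag $(P,b,a)$, and put $\zeta=\tau-a/b$. For $\nu\equiv r\pmod b$ we have $e(\nu\tau)/\nu=e(ra/b)\,e(\nu\zeta)/\nu$. By (5), Proposition 5(i) applies on every block. Since $\sum_{\nu<T}|s_\nu|\le N^{O(1)}$, we obtain
$$\Big|\log F(e(\tau))+\sum_{x\in X}\frac{e(x\zeta)}x\sum_{r<b}e(ra/b)\,\gamma_{b,r}(x)\Big|\le N^{O(1)}2^{O(P)-K}.\tag{6}$$
For large $N$ this is well below $2^{-K/2}$.

For each $b$ and $x$, one DFT of length $b$ gives the inner sum in (6) for all $a$. These transforms cost $\tilde O(B\cdot M\cdot BP)=\tilde O(N)$.

Finally, fix $(b,a)$. By (5), the required values of $\zeta$ lie in a progression $\zeta_0+\ell\Delta$ with $\tilde O(M)$ terms. On a progression $x=x_0+j\sigma$ within $X$,
$$e(x\zeta)=e(x\zeta_0)\,e(x_0\ell\Delta)\,e(\sigma\Delta j\ell).$$
Thus $O(\lambda)$ chirp transforms give the outer sum for all these $\zeta$, at cost $\tilde O(MP)$. Over the $O(B^2)$ pairs $(b,a)$, this is $\tilde O(N)$. ∎

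**Theorem 1.** *For every admissible $F$ and every $d\ge2$, the coefficient $f_d$ can be computed deterministically in $O(d\log^{O(1)}d)$ bit operations, beyond reading the input. In particular, for all class sizes, $v(n_0,n_1,d)$ and $V(n_0,n_1,d)$ can be computed exactly in $\tilde O(d)$ bit operations.*

*Proof.* Let $N$ be the least power of four that exceeds both $d$ and the constant of Section 2. Apply Propositions 3 and 6. Exponentiating and multiplying by the weights gives fixed-point approximations $\alpha_\tau$ to $\omega_\tau F(e(\tau))$. At level $P$, Proposition 2(c) and (5) show that $|\alpha_\tau|\le2^{O(P\lambda^3)}$ and that the error is at most $2^{O(P\lambda^3)-P\lambda^4/2}$. There are $\tilde O(N)$ nodes, and $|e(-d\tau)|\le e^{2\pi P}$. Therefore
$$\Big|f_d-\sum_\tau\alpha_\tau\,e(-d\tau)\Big|\le\frac14\qquad(0\le d\le N).\tag{7}$$
Each of the $\tilde O(N/P)$ terms of level $P$ costs $\tilde O(P)$ to compute and add to a subtotal for that level. Add the $O(\lambda)$ subtotals and round the real part to the nearest integer. ∎

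### 4.1 When the class sizes are unknown

Suppose only $n$ and the reduced fraction $c=p/q$ are known. Whitehill (2017) expresses the total number of compatible labelings as
$$w(n,c)=\sum_{n_1\in\mathcal N_1}v\big(n-n_1,\ n_1,\ (1-c)\,n_1(n-n_1)\big),$$
where $\mathcal N_1$ consists of those $0<n_1<n$ for which $q$ divides $n_1(n-n_1)$. There are at most $n^2/(4q)$ possible values of this product, and each arises from at most two values of $n_1$. Hence $|\mathcal N_1|\le\min\{n,n^2/(2q)\}$.

By Theorem 1, $w(n,c)$ costs $\tilde O(n+n^2|\mathcal N_1|)$. This is $\tilde O(n^2)$ when $q=\Omega(n^2)$, and $\tilde O(n^3)$ always. Both bounds are smaller by a factor of $n$ than those from power series arithmetic.

## 5 Random Access to the Table

The numbers $\alpha_\tau$ in (7) do not depend on $d$, so they encode $f_0,\dots,f_N$ in $\tilde O(N)$ bits. We now reorganize them so that a query reads only a small part of the encoding.

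We use Theorem 5.1 of Kedlaya and Umans (2011). For any fixed $\delta>0$, a polynomial of degree $D$ over $\mathbb Z/m\mathbb Z$ can be preprocessed in $O(D^{1+\delta}\log^{1+o(1)}m)$ bit operations. With random access to the result, each evaluation then costs $(\log D)^{O(1)}\log^{1+o(1)}m$.

**Theorem 2.** *Fix $\varepsilon>0$. Given an admissible $F$ and a bound $N$, one can build in $O(N^{1+\varepsilon})$ bit operations a data structure that returns any $f_d$ with $0\le d<N$ exactly in $O(N^{1/2+\varepsilon})$ bit operations. In particular, for given $n_0$ and $n_1$, each value of $v$ or $V$ costs $O(n^{1+\varepsilon})$ after $O(n^{2+\varepsilon})$ preprocessing.*

*Proof.* Increase $N$ to a power of four and compute the $\alpha_\tau$. For each level $P$ and all $0\le r<b\le Q/P$, define
$$\Psi_{P,b,r}(x)=\operatorname{Re}\sum_{a=0}^be(-ra/b)\sum_{\tau\text{ tagged }(P,b,a)}\alpha_\tau\,e\big(-x(\tau-a/b)\big).$$
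By (7), $f_d$ is within $1/4$ of $\sum_{P,b}\Psi_{P,b,\,d\bmod b}(d)$. This sum has at most $2Q$ terms.

Fix $(P,b)$, with $B,H,K,M$ as in Section 4. Split $[0,N)$ into $N/H$ blocks of length $H$. On each block, replace $\Psi_{P,b,r}$ by its interpolating polynomial on the grid. By Proposition 5(ii), the error is at most $\tilde O(N)\,2^{O(P\lambda^3)-K}\le1/N$. The sum over $(P,b)$ therefore changes by at most $2/Q\le1/8$.

The grids form one progression of $\tilde O(M)$ points. For each $a$, one chirp transform gives the inner sum at all these points. For each point, one DFT then gives $\Psi_{P,b,r}$ for all $r$. These steps cost $\tilde O(bMP)=\tilde O(N/b)$. By (F2), computing the $bN/H$ interpolating polynomials costs $\tilde O(P^2bN/H)=\tilde O(N/b)$ as well. The total over all $(P,b)$ is $\tilde O(N)$.

On the block starting at $A$, each computed polynomial is an integer polynomial in $d-A$, divided by an integer of $\tilde O(P)$ bits. It has degree less than $K$, and the coefficients of the numerator and its values on the block have $\tilde O(P)$ bits. These values are thus determined modulo some $m=2^{\tilde O(P)}$. Preprocess each numerator by the Kedlaya–Umans theorem. This raises the cost per polynomial from $\tilde O(P^2)$ to $\tilde O(P^{2+\varepsilon})$, so the total is $\tilde O(NQ^\varepsilon)=O(N^{1+\varepsilon})$.

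To answer a query, evaluate one polynomial for each $(P,b)$, divide by its denominator, add the results level by level, and round. The cost is
$$\sum_P\frac QP\,\tilde O(P^{1+\varepsilon})=\tilde O(Q^{1+\varepsilon})=O(N^{1/2+\varepsilon}).$$
For $v$ and $V$, take $N=n_0n_1+1$ and halve $\varepsilon$. ∎

The query time is optimal up to the factor $n^\varepsilon$. To see this, let $n_0=n_1=n/2$ and $k=\lfloor n/4\rfloor$. The $\binom{2k}k$ partitions inside a $k\times k$ box all have size at most $k^2\le n_0n_1/4$. So some $d\le n_0n_1/4$ has $v(n_0,n_1,d)\ge\binom{2k}k/(k^2+1)$. The coefficients of (1) are symmetric and unimodal (Sylvester, 1878), so every count with AUC in $[1/4,3/4]$ has $\Omega(n)$ bits. This also confirms that the full table has $\Theta(n^3)$ bits.

## 6 Summary & Future Work

The number of labelings with given class sizes and a given AUC can be computed exactly in time quasi-linear in the number of misclassified pairs. The same holds for the tail count in the Mann–Whitney test. For balanced classes, a structure of $O(n^{2+\varepsilon})$ bits can stand in for the table of $\Theta(n^3)$ bits and return each entry in nearly optimal time.

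These results are asymptotic. We have not implemented the algorithms, and the logarithmic factors would need to be reduced for practical use. Since a single count has only $O(n)$ bits, it remains open whether one can be computed from scratch in $O(n^{2-\delta})$ bit operations for some $\delta>0$. It would also be useful to handle tied guesses, for which (1) fails, and to share work among the many class sizes that contribute to $w(n,1/2)$.

## References

- G. Almkvist and G. E. Andrews (1991). A Hardy–Ramanujan formula for restricted partitions. *J. Number Theory* 38.
- C. Anderson and M. D. Dahleh (1996). Rapid computation of the discrete Fourier transform. *SIAM J. Sci. Comput.* 17.
- G. E. Andrews (1976). *The Theory of Partitions*. Addison-Wesley.
- L. I. Bluestein (1970). A linear filtering approach to the computation of discrete Fourier transform. *IEEE Trans. Audio Electroacoust.* 18.
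- A. Bostan and S. Yurkevich (2020). Fast computation of the $N$-th term of a $q$-holonomic sequence and applications. arXiv:2012.08656.
- A. Brandt (1991). Multilevel computations of integral transforms and particle interactions with oscillatory kernels. *Comput. Phys. Commun.* 65.
- R. P. Brent (1976). Fast multiple-precision evaluation of elementary functions. *J. ACM* 23.
- J. von zur Gathen and J. Gerhard (2013). *Modern Computer Algebra*, 3rd ed. Cambridge University Press.
- E. F. Harding (1984). An efficient, minimal-storage procedure for calculating the Mann–Whitney U, generalized U and similar distributions. *Applied Statistics* 33.
- C. Jin and H. Wu (2019). A simple near-linear pseudopolynomial time randomized algorithm for Subset Sum. *SOSA*.
- F. Johansson (2012). Efficient implementation of the Hardy–Ramanujan–Rademacher formula. *LMS J. Comput. Math.* 15.
- E. Kaltofen and Y. N. Lakshman (1988). Improved sparse multivariate polynomial interpolation algorithms. *ISSAC*.
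- K. S. Kedlaya and C. Umans (2011). Fast polynomial factorization and modular composition. *SIAM J. Comput.* 40.
- M. J. Kronenburg (2022). Computation of $q$-binomial coefficients with the $P(n,m)$ integer partition function. arXiv:2205.15013.
- H. B. Mann and D. R. Whitney (1947). On a test of whether one of two random variables is stochastically larger than the other. *Ann. Math. Statist.* 18.
- N. Nagarajan and U. Keich (2009). Reliability and efficiency of algorithms for computing the significance of the Mann–Whitney test. *Comput. Statist.* 24.
- B. Y. Rubinstein (2021). Sylvester–Cayley vector partitions algorithm and the Gaussian polynomials. arXiv:2112.06983.
- J. J. Sylvester (1878). Proof of the hitherto undemonstrated fundamental theorem of invariants. *Phil. Mag.* 5.
- J. Whitehill (2017). How does knowledge of the AUC constrain the set of possible ground-truth labelings? arXiv:1709.02418.
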